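# Reachability of a Graph in Its Own Dot Product Family: Sharp Thresholds and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thresholding the best rank-$d$ approximation of an adjacency matrix produces a family of dot product graphs, which has been proposed as a search space for low-pass graph filtering. We ask how large $d$ must be for this family to contain the graph that generated it. We give a sharp answer for the random graph $G(n,p)$ whenever $np(1-p)$ exceeds a fixed power of $\log n$. For sparse graphs the critical dimension is $\frac{np}{2}\big(\sqrt{2\log n}+\sqrt{\log(n^2p)}\big)^2$, so a polylogarithmic number of eigenvectors can reproduce every edge. The result follows from a description of the whole family, valid simultaneously for all relevant dimensions and thresholds. For sparse graphs we also find an all-or-nothing transition for approximate reconstruction at $d=\frac12np\log(1/p)$. For dense graphs we show that an empirical linear law for the number of removable eigenvalues fails asymptotically.

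## I. Introduction

A low-pass graph filter smooths a signal along the edges of a graph, so its performance depends on which edges are present. Savostianov, Schaub and Stamm [1] propose to tune the edges together with the filter. They take the best rank-$d$ approximation $A_d$ of the adjacency matrix and join two vertices when the corresponding entry exceeds a threshold $\delta$. They then scan over $\delta$ by interpolating filters on the Grassmann manifold. In support of this search, they note that the original topology is typically reachable for suitable $(d,\delta)$. This is trivially true for $d=n$, but the construction is meant for small $d$. We ask at which dimension the original graph becomes reachable.

Earlier work gives little reason to expect a small answer. The statistical theory of spectral embeddings uses $A_d$ to estimate the matrix of edge probabilities and treats surplus eigenvectors as noise [2], [3]. Every graph of maximum degree $\Delta$ has an exact thresholded factorization of dimension $2\Delta+1$ [4], [5]. That factorization is built by polynomial interpolation, however, and Chanpuriya et al. [5] report large errors for the truncated SVD at ranks where optimized factorizations are exact. Recovery of edges from truncated Laplacian embeddings has been studied under gap and separation hypotheses [6].

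The closest work is that of Liu, Wang and Van Mieghem [7], who fix $\delta=1/2$ and count how many eigenvalues can be deleted before reconstruction fails. Their simulations suggest a universal linear law, while their analytic estimate for random graphs accounts for only about $n^{1/4}$ eigenvalues. We know of no earlier proof that a dimension $d=o(n)$ suffices for a random graph.

We show that, for $G(n,p)$, the entries of $A_d$ on edges and on non-edges follow two explicit Gaussian profiles, up to and including their extreme values (Theorem III.1). Let $a_d$ be the share of the second moment of the semicircle law carried by its outermost mass $d/n$. Then the graph becomes reachable when

$$\frac{a_d}{1-a_d}\quad\text{crosses}\quad \Gamma:=2p(1-p)\Big(\sqrt{\log (n^2p)}+\sqrt{\log (n^2(1-p))}\Big)^2 \tag{1}$$

(Theorem IV.1). For mean degree $np=n^{o(1)}$ in our range, this happens at $d\sim(\frac32+\sqrt2)\,np\log n$. For fixed $p$ it happens only when $n-d$ is of order $n/(\log n)^{1/3}$.

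Our starting point is the reduction of an entry of a matrix function to a bilinear form by a Schur complement, as in Pizzo, Renfrew and Soshnikov [8]. Limit theorems for individual entries are known for Wigner matrices [8]–[10], and for diagonal entries of smooth functions of sparse graphs in the bulk [11]. The formulas of [8], [9] predict our mean and variance. Reachability requires more: tail probabilities of order $n^{-2}$, uniformity in $d$, and a sharp cutoff at a random location near the spectral edge. We handle this cutoff by expanding in the retained eigenvalues alone, which needs no eigenvalue rigidity.

### Outline

Section II defines the family and states the problem. Section III derives the distribution of the entries of $A_d$. Section IV applies it to exact reachability, and Section V to approximate reachability and rounding. Section VI concludes.

## II. Dot Product Graph Families

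### A. Graphs and truncated spectra

Let $\mathcal G$ be a simple graph on $n$ vertices with edge set $\mathcal E$ and adjacency matrix $A$. Let $A_d$ keep the $d$ terms of an orthonormal eigendecomposition of $A$ whose eigenvalues have the largest modulus, with ties broken arbitrarily. For $i\ne j$ we call $(A_d)_{ij}$ the *score* of the pair $ij$. It is the dot product of the left and right spectral embeddings used in [1].

**Definition 1 (Reachability).** The dot product graph $\mathcal G_d(\delta)$ has edge set $\mathcal E_d(\delta)=\{ij:(A_d)_{ij}>\delta\}$. The graph $\mathcal G$ is *reachable in dimension $d$* if $\mathcal E_d(\delta)=\mathcal E$ for some $\delta\in\mathbb R$.

**Remark II.1 (Rewiring).** The family is nested in $\delta$. If $\mathcal G$ is reachable, then every member is a subgraph or a supergraph of $\mathcal G$. A search over $\delta$ then includes the original topology, but it can never delete one edge while adding another.

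**Problem 1.** Determine the dimensions in which $\mathcal G$ is reachable.

### B. Random graphs and retained energy

From now on $\mathcal G\sim G(n,p)$ with $p=p(n)$. Let $\rho$ be the semicircle law, with density $\frac1{2\pi}\sqrt{4-x^2}$ on $[-2,2]$, and put $\alpha(\tau)=\int_{|x|>\tau}x^2\,d\rho$.

**Definition 2 (Retained energy).** For $0\le d\le n$, let $\tau_d\in[0,2]$ solve $\rho(|x|>\tau_d)=d/n$. Set
$$a_d=\alpha(\tau_d),\qquad \sigma_d=\sqrt{p(1-p)\,a_d(1-a_d)}.$$

The function $a_d$ increases from $0$ to $1$ and is concave, with derivative $\tau_d^2/n$. Hence
$$\max(1,\tau_d^2)\frac dn\le a_d\le\frac{4d}n,\qquad 1-a_d\sim\frac{\pi^2}{12}\Big(1-\frac dn\Big)^3\ \text{ as } \frac dn\to1. \tag{2}$$

For $\iota\in\{0,1\}$, let $N_\iota$ be the number of pairs with $A_{ij}=\iota$. Write $p_1=p$ and $p_0=1-p$, and let $\bar\Phi$ be the upper tail function of the standard Gaussian.

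## III. Distribution of the Scores

### A. Notation and quoted estimates

Put
$$L=\log n,\qquad q=\sqrt{np(1-p)},\qquad \beta=p/q,\qquad H=(A-\mathbb EA)/q .$$
The off-diagonal entries of $H$ are centered, have variance $1/n$, and are bounded by $1/q$. Let $(\lambda_b,u_b)$ be the eigenpairs of $H$ in decreasing order, and let $G(z)=(H-z)^{-1}$. We always write $\eta=|\operatorname{Im}z|$. The function $m(z)=\int(x-z)^{-1}d\rho(x)$ satisfies $m+1/m=-z$.

An event has *overwhelming probability* if it fails with probability $O(n^{-c})$ for every $c$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le L^CY$ with overwhelming probability for an absolute constant $C$. By a union bound, such estimates hold simultaneously over polynomially many indices. They also hold simultaneously in $z$, since all our functions of $z$ are $n^{O(1)}$-Lipschitz on their domains.

Let $\omega=L^{-K}$, where $K$ is a large absolute constant. *No exponent hidden in $\prec$ depends on $K$*, so we may choose $K$ last, much larger than all of them. Throughout this section $n$ is large and
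$$q\ge\omega^{-700},\qquad \eta_0:=\frac{\omega^{-600}}n\le\frac{\omega^{100}q}n\le\frac{\omega^{100}}q. \tag{3}$$

We use four known results.

**(F1) Local law** [12, Theorem 2.2, with $f=0$ and $r\approx L^2$]. With overwhelming probability, for $|\operatorname{Re}z|\le4$ and $L^{18}/n\le\eta\le1$,
$$\max_{i,j}|G_{ij}-m\delta_{ij}|\le CL^2\big(q^{-1/2}+(n\eta)^{-1/6}\big).$$

**(F2) Norm** [13, Lemma 4.3]. We have $\|H\|\le2+O_\prec(q^{-1/2})$. The model of [13] is obtained by adding independent diagonal entries $\pm n^{-1/2}$, which does not affect this bound.

**(F3) Concentration** [12, Propositions 3.1–3.3 and 3.5]. Let $h,h'$ be independent vectors of length at most $n$, with independent entries distributed as $H_{12}$. Let $y$ be a fixed complex vector. Let $M$ be a fixed complex symmetric matrix, with entries bounded by $M_\infty$ and Euclidean row norms bounded by $M_2$. Then
$$h^\top y\prec\frac{\|y\|_\infty}q+\frac{\|y\|_2}{\sqrt n},\qquad h^\top Mh'\prec\frac{M_\infty}{q^2}+\frac{M_2}{\sqrt n},\qquad h^\top Mh-\frac{\operatorname{tr}M}n\prec\frac{M_\infty}q+\frac{M_2}{\sqrt n}.$$

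**(F4) Moderate deviations** [14, Theorem 1]. Let $X$ be a sum of independent centered variables, each bounded by a sufficiently small $\kappa$, with $\operatorname{Var}X=1$. For $-1\le x\le\kappa^{-1/3}$,
$$\mathbb P(X>x)=\bar\Phi(x)\big(1+O(\kappa(2+x)^3)\big).$$

Taking imaginary parts in (F1) at $\eta=L^{18}/n$ gives, for every interval $J$,
$$\|u_b\|_\infty\prec n^{-1/2},\qquad \#\{b:\lambda_b\in J\}\prec1+n|J|. \tag{4}$$

### B. Spectral cutoffs and the mean

Let $J\subset[-3,3]$ be a closed interval and let $\eta_0\le y\le1$. Let $\gamma=\gamma(J,y)$ be the positively oriented boundary of the rectangle $J\times[-y,y]$, with the two segments where $\eta<\eta_0$ removed. For $\psi(z)\in\{1,z,z\pm\beta\}$, define
$$\psi_\gamma(x)=\frac1{2\pi\mathrm i}\int_\gamma\frac{\psi(z)}{z-x}\,dz.$$

**Lemma III.1 (Contour approximation).** Let $\nu$ be a positive measure of total mass at most $\Lambda$. Suppose that every interval of length $\eta_0$ in $[-4,4]$ has mass at most $\Lambda\eta_0$. Then
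$$\int|\psi_\gamma-\psi1_J|\,d\nu\le C\Lambda L\eta_0.$$

*Proof.* For every real $x$ we have $\int_\gamma|dz|/|z-x|\le CL$. So the points within $\eta_0$ of an endpoint of $J$ contribute at most $C\Lambda L\eta_0$. At distance $t>\eta_0$ from the endpoints, Cauchy's formula bounds the integrand by the contribution of the removed segments, which is at most $C\eta_0/t$. Summing over intervals of length $\eta_0$ gives the claim. ∎

The lemma applies to $\nu=\sum_b|u_b(i)u_b(j)|\delta_{\lambda_b}$ with $\Lambda=O(1)$, because $G_{ii}$ and $G_{jj}$ are bounded at height $\eta_0$. Thus
$$[(\psi1_J)(H)]_{ij}=-\frac1{2\pi\mathrm i}\int_\gamma\psi(z)G_{ij}(z)\,dz+O_\prec(\eta_0). \tag{5}$$
Eigenvectors whose eigenvalues lie within $\eta_0$ of an endpoint may be included or omitted at the same cost. Applying the lemma to the empirical eigenvalue measure and to $\rho$, and comparing the contour integrals by (F1), gives
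$$\tfrac1n\#\{b:\lambda_b\in J\}=\rho(J)+O_\prec(\omega^{100}). \tag{6}$$
Both (5) and (6) hold simultaneously for all $J$.

**Lemma III.2 (Removing the mean).** With overwhelming probability, for every $1\le d\le n$ there is an interval $J=[\beta-t,\beta+t]$, with $0\le t\le5/2$, such that $H$ has $d+O_\prec(1)$ eigenvalues outside $J$ and
$$(A_d)_{ij}=p+q\,[(H-\beta)1_{J^c}(H)]_{ij}+O_\prec(q\eta_0)\qquad(i\ne j).$$

*Proof.* Let $\mathbf e=n^{-1/2}(1,\dots,1)^\top$ and $\widehat H=H+n\beta\,\mathbf e\mathbf e^\top$, so that $A/q=\widehat H-\beta$. Let $\widehat G$ be the resolvent of $\widehat H$. We first show that
$$\widehat G_{ij}-G_{ij}\prec\frac1{n\eta}\qquad(|\operatorname{Re}z|\le4,\ \eta_0\le\eta\le1). \tag{7}$$

Put $v=G\mathbf e$. Let $v^{(i)}$ be the analogous vector after the index $i$ is deleted from $H$ and $\mathbf e$, and let $h_i$ be the deleted column. Schur's formula gives
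$$v_i=G_{ii}\big(n^{-1/2}-h_i^\top v^{(i)}\big),\qquad v^{(i)}_l=v_l-G_{li}v_i/G_{ii}.$$
By (F1) and the identity $\sum_l|G_{li}|^2=|\operatorname{Im}G_{ii}|/\eta$,
$$\|v^{(i)}\|_\infty\le C\|v\|_\infty,\qquad \|v^{(i)}\|_2\le\|v\|_2+C\eta^{-1/2}\|v\|_\infty .$$
Since $h_i$ is independent of $v^{(i)}$, (F3) yields
$$\|v\|_\infty\prec\frac{1+\|v\|_2}{\sqrt n}+\big(q^{-1}+(n\eta)^{-1/2}\big)\|v\|_\infty.$$
The last term can be absorbed on the left, and $\|v\|_2\ge\|H-z\|^{-1}\ge1/8$. So $\|v\|_\infty\prec\|v\|_2/\sqrt n$. Now
$$\widehat G-G=-\frac{vv^\top}{(n\beta)^{-1}+\mathbf e^\top G\mathbf e},$$
and the imaginary part of the denominator has modulus $\eta\|v\|_2^2$. This proves (7).

The top eigenvalue of $\widehat H$ is at least $n\beta-3\ge q-3$. By interlacing, the others lie in $[-\|H\|,\|H\|]$. Let $t$ be the $(d+1)$-st largest modulus of an eigenvalue of $A/q$, with $t=0$ if $d=n$. Then $t\le 5/2$. The matrix $(A-A_d)/q$ equals $(\widehat H-\beta)1_J(\widehat H)$, up to eigenvectors at the endpoints of $J$.

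By (7), formula (5) also holds for $\widehat H$, and the two integrals over $\gamma(J,1)$ differ by $O_\prec(1/n)$. Since $A_{ij}=p+qH_{ij}$, the formula for $(A_d)_{ij}$ follows. The eigenvalue count follows from interlacing and (4). ∎

### C. Expansion around four vertices

Fix a set $T$ of four vertices. Let $B$ be the minor of $H$ with $T$ deleted, and let $(\mu_b,w_b)$ be its eigenpairs in decreasing order. The matrix $B$ is a rescaled copy of the same model, so it satisfies (4). It satisfies (6) by interlacing.

For $i\in T$, let $h_i$ be column $i$ of $H$ restricted to $T^c$, and put $x_b=(h_i^\top w_b)_{i\in T}\in\mathbb R^4$. For a sequence $g=(g_b)$ determined by $B$, write
$$\langle g\rangle=\sum_bg_b\,x_bx_b^\top,\qquad |g|_r=\Big(\frac1n\sum_b|g_b|^r\Big)^{1/r}.$$
Let $\|\cdot\|_o$ be the norm of the off-diagonal part of a $4\times4$ matrix. By (4), the matrix $\sum_b g_bw_bw_b^\top$ has entries $\prec|g|_1$ and row norms $\prec|g|_2$. So (F3) gives $\|x_b\|\prec n^{-1/2}$ and
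$$\Big\|\langle g\rangle-\frac1n\sum_bg_b\,I\Big\|\prec\frac{|g|_1}q+\frac{|g|_2}{\sqrt n},\qquad\|\langle g\rangle\|_o\prec\frac{|g|_1}{q^2}+\frac{|g|_2}{\sqrt n}. \tag{8}$$

The $T\times T$ block of the resolvent is $G_T=(H_T-z-S)^{-1}$, where $S=\langle(\mu_b-z)^{-1}\rangle$. Put $s=\frac1n\sum_b(\mu_b-z)^{-1}$. For $|\operatorname{Re}z|\le4$ and $\eta_0\le\eta\le1$, the sequence $g_b=(\mu_b-z)^{-1}$ has $|g|_1\prec1$ and $|g|_2^2\prec1/\eta$. So (F1), interlacing and (8) give
$$|s-m|+\|S-mI\|\prec\omega^{100},\qquad\|S\|_o\prec q^{-2}+(n\eta)^{-1/2}. \tag{9}$$

We also use two deterministic rules, the second for $\|\Delta\|\le1/2$:
$$\|YZ\|_o\le2\|Y\|_o\|Z\|+2\|Y\|\|Z\|_o,\qquad\|(I-\Delta)^{-1}-I-\Delta\|_o\le C\|\Delta\|\|\Delta\|_o. \tag{10}$$
Both follow by comparing a product with the product of the diagonal parts of its factors.

**Definition 3.** A random symmetric matrix $Y$ is *$(a,\xi)$-regular* if, for every $T$, there is a real sequence $g$ determined by $B$ such that
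$$Y_{ij}=aH_{ij}+\langle g\rangle_{ij}+O_\prec(\xi a/q)\qquad(i\neq j\text{ in }T),$$
$$|g|_2^2=a(1-a)+O_\prec(\xi a),\qquad|g|_1\prec\xi qa,\qquad\max_b|g_b|\prec1.$$

We verify this property separately for cutoffs in the bulk and at the edge.

#### 1) Cutoff in the bulk

**Lemma III.3.** If $\tau\geq0$ and $\alpha(\tau)\ge\omega^{32}$, then $Y_\tau=H1_{[-\tau,\tau]^c}(H)$ is $(\alpha(\tau),\omega^{68})$-regular. Moreover, for all intervals $J\subset[-3,3]$ and all $i\ne j$,
$$|[1_J(H)]_{ij}|+|[H1_J(H)]_{ij}|\prec\big(\sqrt{|J|}+\omega^{100}\big)/q. \tag{11}$$

*Proof.* We have $G_T=m(I-\Delta)^{-1}$ with $\Delta=m(S-mI-H_T)$. By (9) and (10),
$$G_{ij}=m^2(S_{ij}-H_{ij})+O_\prec\big(\omega^{100}(q^{-1}+(n\eta)^{-1/2})\big). \tag{12}$$
In particular $G_{ij}\prec q^{-1}+(n\eta)^{-1/2}$. For $|J|\geq\eta_0$, inserting this in (5) with $y=\min(|J|,1)$ proves (11). For shorter intervals, (11) follows from (3) and (4).

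Now take $\gamma=\gamma([-\tau,\tau],1)$, $\psi(z)=z$ and $a=\alpha(\tau)$. By (5) and (12),
$$(Y_\tau)_{ij}=(1-c)H_{ij}+\langle g(\mu_b)\rangle_{ij}+O_\prec(\omega^{100}/q),$$
where
$$c=\frac1{2\pi\mathrm i}\int_\gamma zm^2\,dz,\qquad g(x)=\frac1{2\pi\mathrm i}\int_\gamma\frac{zm^2}{x-z}\,dz.$$
Both are real by conjugation symmetry. Since $m^2=\int x(z-x)^{-1}d\rho$, Lemma III.1 gives $c=\int x\psi_\gamma\,d\rho=1-a+O(L\eta_0)$.

For the second moment of $g$, put $t=m(z)m(z')$. The equation for $m$ gives
$$\int\frac{d\rho(x)}{(x-z)(x-z')}=\frac t{1-t},\qquad\text{and}\qquad t^2\cdot\frac t{1-t}=\frac t{1-t}-t-t^2.$$
Multiply the second identity by $zz'/(2\pi\mathrm i)^2$ and integrate over $\gamma\times\gamma$. With Lemma III.1 this yields
$$\int g^2d\rho=\int\psi_\gamma^2\,d\rho-\Big(\int\psi_\gamma\,d\rho\Big)^2-c^2=(1-a)-(1-a)^2+O(L^2\eta_0).$$
The supremum and the total variation of $g$ are $O(L)$. Hence (6) gives $|g|_2^2=a(1-a)+O_\prec(\omega^{100})$. All the conditions of Definition 3 now follow from $\omega^{68}a\ge\omega^{100}\geq 1/q$. ∎

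#### 2) Cutoff at the edge

When few eigenvalues are retained, the error in (12) can exceed the signal. We need an error that is proportional to the number of retained eigenvalues.

**Lemma III.4.** Let $q^2/L^2\le D\le4\omega^{31}n$ and $0\le k_+,k_-\le D$. Let $Y_{k_+,k_-}$ be the sum of $(\lambda_b-\beta)u_bu_b^\top$ over the $k_+$ largest and the $k_-$ smallest eigenvalues. Let $g_b$ equal $2$ on the first $k_+$ indices, $-2$ on the last $k_-$ indices, and $0$ elsewhere. Then, for $i\ne j$ in $T$,
$$(Y_{k_+,k_-})_{ij}=\frac{4(k_++k_-)}nH_{ij}+\langle g\rangle_{ij}+O_\prec\Big(\frac{\omega^5D}{nq}\Big). \tag{13}$$
In particular, if $k_++k_-\ge D/8$, then $Y_{k_+,k_-}$ is $(4(k_++k_-)/n,\ \omega^5)$-regular.

*Proof.* The last statement follows from (13), because $|g|_2^2=2|g|_1=4(k_++k_-)/n=O(\omega^{31})$. It suffices to prove (13) for $k_-=0$ and $k=k_+\ge1$. The lower edge is treated by the same argument with $(-H,-\beta)$ in place of $(H,\beta)$. We will use
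$$\sqrt D\le LD/q,\qquad \eta_0\prec\omega^{100}D/(nq).$$

*Step 1: the retained part is small.* The interval $[2-\omega^{20},2+\omega^{20}]$ has $\rho$-mass of order $\omega^{30}$. By (6) and (F2), it contains $\mu_1,\dots,\mu_k$. Set
$$J=[\mu_k+\eta_0,\,2+2\omega^{20}],\qquad\mathcal R=J\times[-\omega^{20},\omega^{20}],\qquad\gamma=\gamma(J,\omega^{20}).$$
These sets depend only on $B$. Split $S=S_{\rm in}+S_{\rm out}$ and $s=s_{\rm in}+s_{\rm out}$ into the terms with $b\le k$ and those with $b>k$.

Since $m(z)=-1+O(|z-2|^{1/2})$, (9) gives $s=-1+O(\omega^{10})$ for $|z-2|\le3\omega^{20}$ and $\eta\ge\eta_0$. Taking imaginary parts at height $\eta_0$, every interval of length $\eta_0$ in this region contains $O(\omega^{10}n\eta_0)$ eigenvalues of $B$. Therefore, for $z\in\mathcal R$ with $\eta\ge\eta_0$,
$$\frac1n\sum_{b\le k}\frac1{|\mu_b-z|}\prec\chi:=\min\Big(\omega^{10},\frac D{n\eta}\Big).$$
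With $\|x_b\|\prec n^{-1/2}$ and (8), this gives
$$|s_{\rm in}|+\|S_{\rm in}\|\prec\chi,\qquad\|S_{\rm in}\|_o\prec\frac\chi{q^2}+\frac{\sqrt D}{n\eta}. \tag{14}$$

*Step 2: the remaining part creates no pole in $\mathcal R$.* By (14), $s_{\rm out}=-1+O_\prec(\omega^{10})$ at the points of $\mathcal R$ with $\eta\ge\eta_0$. For $x=\operatorname{Re}z\in J$ and $b>k$ we have $x-\mu_b\ge\eta_0$. Hence
$$|s_{\rm out}'(z)|\le\frac1n\sum_{b>k}\frac1{(x-\mu_b)^2}\le\frac{2\operatorname{Im}s(x+\mathrm i\eta_0)}{\eta_0}\le\frac{C\omega^{10}}{\eta_0}.$$
So the estimate for $s_{\rm out}$ extends to all of $\mathcal R$.

On $\mathcal R$, the coefficient sequence of $S_{\rm out}$ has $|\cdot|_1\prec1$ and $|\cdot|_2^2\prec1/\max(\eta,\eta_0)$. By (8), $\|S_{\rm out}+I\|\prec\omega^{10}$ on $\mathcal R$, and $S_{\rm out}$ obeys the off-diagonal bound in (9) on $\gamma$. Consequently
$$R=(H_T-z-S_{\rm out})^{-1}$$
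is analytic and bounded on $\mathcal R$. Cauchy's theorem gives
$$\int_\gamma(z-\beta)R\,dz=O(\eta_0). \tag{15}$$

*Step 3: expansion in the retained part.* Put $Q=I+H_T$. Each of $G_T$ and $R$ equals $-(I-\Delta)^{-1}$, with $\Delta=H_T+(1-z)I-S$ and $\Delta=H_T+(1-z)I-S_{\rm out}$ respectively. Also $z-\beta=2+O(\omega^{20})$. So on $\gamma$, (10) gives
$$(z-\beta)R=-2Q+F_1,\qquad G_T=-Q+F_2,$$
where both error matrices satisfy
$$\|F\|\prec\omega^{10},\qquad\|F\|_o\prec\omega^{10}/q+(n\eta)^{-1/2}.$$
The identity $G_T=R+RS_{\rm in}G_T$ now becomes
$$(z-\beta)G_T=(z-\beta)R+2QS_{\rm in}Q+F_3,\qquad F_3=F_1S_{\rm in}G_T-2QS_{\rm in}F_2. \tag{16}$$
We have both $\chi\le D/(n\eta)$ and $\chi\le\omega^5\sqrt{D/(n\eta)}$. Hence (10) and (14) give
$$\|F_3\|_o\prec\omega^{10}\|S_{\rm in}\|_o+\chi\Big(\frac{\omega^{10}}q+\frac1{\sqrt{n\eta}}\Big)\prec\frac{\omega^5}\eta\Big(\frac D{nq}+\frac{\sqrt D}n\Big)\prec\frac{\omega^5D}{nq\eta}.$$

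*Step 4: integration.* Apply $-\frac1{2\pi\mathrm i}\int_\gamma$ to the $(i,j)$ entry of (16), and note that $\int_\gamma|dz|/\eta\le CL$.

By interlacing, $\lambda_k\ge\mu_k\ge\lambda_{k+4}$. So by (4), the sets $\{b:\lambda_b\in J\}$ and $\{1,\dots,k\}$ differ in $O_\prec(n\eta_0)$ indices. By (4) and (5), the left side therefore gives $(Y_{k,0})_{ij}+O_\prec(\eta_0)$.

Similarly, by Lemma III.1, $S_{\rm in}$ integrates to $\Pi+O_\prec(\eta_0)$, where $\Pi=\sum_{b\le k}x_bx_b^\top$. Together with (15), we obtain
$$(Y_{k,0})_{ij}=2(Q\Pi Q)_{ij}+O_\prec\big(\omega^5D/(nq)\big).$$
Finally, (8) gives $\|\Pi-\frac knI\|\prec D/(nq)$. Thus
$$(Q\Pi Q)_{ij}=\Pi_{ij}+\frac{2k}nH_{ij}+O_\prec\big(D/(nq^2)\big),$$
which proves (13). ∎

### D. From the expansion to the sorted scores

**Lemma III.5 (Order statistics).** Let $Y$ be $(a,\xi)$-regular, with $q^2/(nL^3)\le a\le1$ and $\omega^{68}\le\xi\le\omega^5$. Put $\sigma=\sqrt{p(1-p)a(1-a)}$. With probability at least $1-L^C\xi$, the following holds for both $\iota$ and all $1\le r\le N_\iota$. The $r$-th largest value of $qY_{ij}$ among the pairs with $A_{ij}=\iota$ differs from
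$$a(\iota-p)+\sigma\,\bar\Phi^{-1}\Big(\frac r{N_\iota+1}\Big)$$
by at most $3\sigma L^{-1/4}+a/L^2$.

*Proof.* All the quantiles in the statement have modulus at most $2\sqrt L$. By (8) and $q^2/n\prec a$, we have $q(Y_{ij}-aH_{ij})\prec\sigma+\sqrt\xi\,a$. The claim is therefore immediate if $\sigma\le L^{-C_1}a$, for a large enough absolute constant $C_1$. We may thus assume $q^2/n\prec a\prec\sigma$.

*Step 1: tails for one and two pairs.* Put $W_{ij}=q(Y_{ij}-aH_{ij})/\sigma$. For $i\ne j$ in $T$,
$$W_{ij}=h_j^\top y_i+O_\prec(\xi),\qquad y_i=\frac q\sigma\sum_bg_bw_bw_b^\top h_i.$$
Regularity gives $q^2|g|_2^2/(n\sigma^2)=1+O_\prec(\xi)$. Apply (8) to the sequence $g^2$, and (F3) to each coordinate of $y_i$. This gives
$$\frac{\|y_i\|_2^2}n=\frac{q^2\langle g^2\rangle_{ii}}{n\sigma^2}=1+O_\prec\Big(\xi+\frac1q+\frac q{n\sigma}\Big)=1+O_\prec(\xi),$$
$$\frac{\|y_i\|_\infty}q\prec\frac{|g|_1}{q\sigma}+\frac{|g|_2}{\sqrt n\,\sigma}\prec\xi.$$
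So (F4) applies to $h_j^\top y_i$, conditionally on $B$ and $h_i$. The entry $A_{ij}$ is independent of $B$, $h_i$ and $h_j$. For $-1\le x\le3\sqrt L$ we obtain
$$\mathbb P(A_{ij}=\iota,\ W_{ij}>x)=p_\iota\bar\Phi(x)\big(1+O(L^C\xi)\big).$$
The exceptional events are absorbed in the error term because $p_\iota\bar\Phi(x)\ge n^{-6}$.

Two distinct pairs can be labelled $ij$ and $i'j'$ with $j\notin\{i',j'\}$ and $j'\notin\{i,j\}$. Choose $T$ to contain both, and condition on $B$, $h_i$ and $h_{i'}$. Then $h_j$, $h_{j'}$, $A_{ij}$ and $A_{i'j'}$ are independent. So the two events occur together with probability $(p_\iota\bar\Phi(x))^2(1+O(L^C\xi))$.

*Step 2: counting.* Let $Z(x)$ count the pairs with $A_{ij}=\iota$ and $W_{ij}>x$, and put $M(x)=\binom n2p_\iota\bar\Phi(x)$. By Step 1,
$$\mathbb EZ=M\big(1+O(L^C\xi)\big),\qquad\operatorname{Var}Z\le2M+L^C\xi M^2.$$
Put $\zeta=L^{-1/4}$. For $x\ge-2$ we have $M(x)/M(x+\zeta)\ge e^{c\zeta\max(1,x)}$. We claim that, with probability $1-O(L^C\xi)$, every grid point $x\in\zeta\mathbb Z\cap[-1,3\sqrt L]$ satisfies
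$$Z(x)<M(x-\zeta),\qquad\text{and}\qquad Z(x)\ge M(x+\zeta)\ \text{ if }M(x+\zeta)\ge1. \tag{17}$$

For $x\le\sqrt L$ we have $M(x)\ge n^{1/3}$, and both statements follow from Chebyshev's inequality. For $x>\sqrt L$, the ratio of consecutive values of $M$ is at least $e^{cL^{1/4}}\ge1/\xi$. The first statement then follows from Markov's inequality. The second follows from Chebyshev's inequality, since its hypothesis forces $M(x)\ge1/\xi$. There are at most $L$ grid points, so the claim holds.

*Step 3: inversion.* Suppose that $t=\bar\Phi^{-1}(r/(N_\iota+1))\ge0$. Since $N_\iota=\binom n2p_\iota(1+O_\prec(n^{-1/2}))$, we have
$$M(t+\zeta)<r\le M(t-\zeta).$$
By (17), $Z<r$ at a grid point in $[t+2\zeta,t+3\zeta]$, and $Z\ge r$ at a grid point in $[t-3\zeta,t-2\zeta]$. So the $r$-th largest value of $W_{ij}$ is within $3\zeta$ of $t$. Negative quantiles follow from the same argument applied to $-W$. ∎

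We can now describe the whole family. Let $\delta^\iota_r(d)$ be the $r$-th largest score among the pairs with $A_{ij}=\iota$. These are the thresholds at which $\mathcal G_d(\delta)$ changes.

**Theorem III.1 (Gaussian profile of the scores).** There is an absolute constant $C_0$ with the following property. Suppose that $n$ is large and
$$np(1-p)\ge(\log n)^{C_0}. \tag{18}$$
Then, with probability at least $1-1/\log n$,
$$\Big|\delta^\iota_r(d)-p(1-a_d)-\iota\,a_d-\sigma_d\,\bar\Phi^{-1}\Big(\frac r{N_\iota+1}\Big)\Big|\le\frac{3\sigma_d}{(\log n)^{1/4}}+\frac{a_d}{\log n}$$
simultaneously for all $np(1-p)/\log^2n\le d\le n$, both $\iota\in\{0,1\}$, and all $1\le r\le N_\iota$.

*Proof.* Take $C_0=1400K$, so that (3) holds. We apply Lemma III.5 to two deterministic collections of cutoffs.

- The matrices $Y_\tau$ with $\tau\in\omega^{64}\mathbb Z\cap[0,2]$ and $\alpha(\tau)\ge\max(\omega^{32},q^2/(nL^3))$. There are $O(\omega^{-64})$ of them, each with $\xi=\omega^{68}$.
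- For each power of two $D\in[q^2/L^2,4\omega^{31}n]$, the matrices $Y_{k_+,k_-}$ in which $k_\pm\le D$ are multiples of $\lceil\omega^2D\rceil$ and $k_++k_-\ge D/8$. There are $O(L\omega^{-4})$ of them, each with $\xi=\omega^5$.

The conclusion of the lemma holds for all of them with probability $1-O(L^C\omega)$. We show that, for every $d$ in the stated range, one of these matrices $Y$, with parameter $a$, satisfies
$$\max_{i\ne j}|(A_d)_{ij}-p-qY_{ij}|\prec\omega a_d,\qquad|a-a_d|\prec\omega^2a_d. \tag{19}$$
Let $J=[\beta-t,\beta+t]$ be the interval from Lemma III.2. By (2) and (3), the error in that lemma is $O_\prec(\omega^{100}a_d)$.

Suppose first that $d\ge\omega^{31}n$, so that $a_d\ge\omega^{31}$. By (6), $\rho(|x|>t)=d/n+O_\prec(\omega^{100})$. Hence $t<2$ and $\alpha(t)=a_d+O_\prec(\omega^{100})$. Round $t$ down to a grid point $\tau$, which changes $\alpha$ by $O(\omega^{64})$. The endpoints of $J$ and $[-\tau,\tau]$ differ by $O(\omega^{64})$, and $\beta\le1/q$. So (11) gives
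$$q\,[(H-\beta)1_{J^c}(H)-Y_\tau]_{ij}\prec\omega^{32},$$
and (19) follows.

Suppose next that $d<\omega^{31}n$. Then $\tau_d\ge2-\omega^{20}$, and (2) gives $a_d=\frac{4d}n(1+O(\omega^{20}))$. Choose a power of two $D\in[2d,4d)$. We have $(H-\beta)1_{J^c}(H)=Y_{k_+,k_-}$ for some $k_\pm$ with $k_++k_-=d+O_\prec(1)$. Round $k_\pm$ down to multiples of $\lceil\omega^2D\rceil$. This gives a member of the second collection and changes $O(\omega^2D)$ terms of the sequence $g$. By (13) and (8), each off-diagonal entry changes by
$$O_\prec\Big(\frac{\omega^2D}{nq}+\frac{\omega\sqrt D}n\Big)=O_\prec\Big(\frac{\omega a_d}q\Big).$$
So (19) holds in this case too.

Since $p(1-p)\le L^2a_d$, (19) gives
$$|\sigma-\sigma_d|\le\sqrt{p(1-p)|a-a_d|}\prec\omega a_d .$$
Order statistics are $1$-Lipschitz in the maximum norm. The theorem therefore follows from Lemma III.5 and (19) once $K$ is large. ∎

## IV. Application I: The Threshold for Exact Reachability

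Dimensions below the range of Theorem III.1 are excluded by the counting argument of [4].

**Lemma IV.1.** For large $n$ and $1\le d\le n/5$, at most $(2en/d)^{3nd}$ graphs on $n$ vertices have the form $\{ij:i<j,\ f_i^\top g_j>\delta\}$ with $f_i,g_j\in\mathbb R^d$ and $\delta\in\mathbb R$. In particular, at most $\exp(Cnq^2/L)$ graphs have this form with $d\le q^2/L^2$.

*Proof.* Warren's theorem [15] states that $N\ge\ell$ real polynomials of degree at most two in $\ell$ variables take at most $(8eN/\ell)^\ell$ sign patterns without zeros. Apply it to the $\binom n2$ polynomials $f_i^\top g_j-\delta$ in $2nd+1$ variables. Zeros can be removed, without changing the graph, by increasing $\delta$ slightly. ∎

**Theorem IV.1 (Sharp threshold).** Assume (18), fix $\varepsilon\in(0,1)$, and let $\Gamma$ be as in (1). With probability tending to one, the following hold simultaneously for all $1\le d\le n$:

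- if $a_d\ge(1+\varepsilon)\,\Gamma\,(1-a_d)$, then $\mathcal G$ is reachable in dimension $d$;
- if $a_d\le(1-\varepsilon)\,\Gamma\,(1-a_d)$, then $\mathcal G$ is not reachable in dimension $d$.

*Proof.* Any fixed graph has probability at most $\max(p,1-p)^{\binom n2}\le e^{-(n-1)q^2/2}$. By Lemma IV.1, with probability tending to one, $\mathcal G$ is not reachable in any dimension $d\le q^2/L^2$. By (2), all these dimensions fall under the second case.

For larger $d$, the graph is reachable exactly when $\delta^1_{N_1}(d)>\delta^0_1(d)$. We have
$$\bar\Phi^{-1}\big(1/(N_\iota+1)\big)\sim\sqrt{2\log(n^2p_\iota)}.$$
So Theorem III.1 gives, uniformly in $d$,
$$\delta^1_{N_1}(d)-\delta^0_1(d)=(1+o(1))\,a_d-(1+o(1))\sqrt{\Gamma a_d(1-a_d)}.$$
This is positive in the first case and negative in the second. ∎

**Corollary IV.1.** Assume (18), and let $d_*$ be the smallest dimension in which $\mathcal G$ is reachable. The following hold in probability.

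1. If $p\log n\to0$, then
$$d_*\sim\frac{np}2\Big(\sqrt{2\log n}+\sqrt{\log(n^2p)}\Big)^2.$$
2. If $p\log n\to c\in(0,\infty)$, then $a_{d_*}\to16c/(1+16c)$. In particular, $d_*/n$ has a limit in $(0,1)$.
3. If $p(1-p)\log n\to\infty$, then
$$n-d_*\sim n\Big(\frac3{4\pi^2p(1-p)\log n}\Big)^{1/3}.$$

*Proof.* In the first case $\Gamma\to0$, and (2) gives $a_d\sim4d/n$ for $d=o(n)$. Hence $d_*\sim n\Gamma/4$. In the other two cases $\Gamma\sim16p(1-p)\log n$. This gives the second statement directly, and the third through the expansion in (2). ∎

**Remark IV.1 (Comparison with optimized embeddings).** Let $p\le1/2$. A typical graph has at least $n^2p/3$ edges, and each such graph has probability at most $p^{n^2p/3}$. By Lemma IV.1, any exact dot product representation therefore needs $d\ge c\,np$. So the truncated SVD is within a factor $O(\log n)$ of the best possible dimension.

**Remark IV.2 (A degree condition is necessary).** Let $np\to\infty$ with $np\le\frac13\log n$. Then $\mathcal G$ has an isolated edge with probability tending to one [16]. Every eigenvector of $A$ whose eigenvalue has modulus greater than $1$ vanishes on the endpoints of this edge. If only such eigenvectors are retained, the corresponding rows of $A_d$ are zero, and $\mathcal G$ is not reachable. By the semicircle law, these eigenvalues number $n-o(n)$. Thus $d_*$ is $n-o(n)$ at degree $\frac13\log n$, polylogarithmic at degree $2(\log n)^{C_0}$, and $n-o(n)$ again for fixed $p$.

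## V. Application II: Approximate Reachability and Rounding

### A. An all-or-nothing transition

A search over topologies may only need a member of the family that is close to $\mathcal G$. We measure this by
$$\operatorname{sim}(d)=\max_\delta\frac{|\mathcal E\cap\mathcal E_d(\delta)|}{|\mathcal E\cup\mathcal E_d(\delta)|}.$$

**Theorem V.1.** Assume (18) and $p\to0$. Put $d_{\rm ent}=\frac12np\log(1/p)$ and fix $\varepsilon\in(0,1)$. With probability tending to one,
$$\operatorname{sim}(d)\le\varepsilon\ \text{ for all }d\le(1-\varepsilon)d_{\rm ent},\qquad\operatorname{sim}(d)\ge1-\varepsilon\ \text{ for all }d\ge(1+\varepsilon)d_{\rm ent}.$$

*Proof.* We may assume that $N_1\sim n^2p/2$.

First let $d\le q^2/L^2$. A graph with similarity above $\varepsilon$ has at most $n^2p/\varepsilon$ edges and shares at least $\varepsilon n^2p/3$ of them with $\mathcal G$. For a fixed graph of that size, the binomial tail bound gives this probability at most $(3ep/\varepsilon^2)^{\varepsilon n^2p/3}$. A union bound over the $\exp(Cn^2p/L)$ graphs of Lemma IV.1 settles these dimensions.

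For larger $d$, put $\ell=\sqrt{2\log(1/p)}$. For fixed $u>0$ and $v\in(0,1)$, Theorem III.1 gives
$$\delta^0_{\lceil uN_1\rceil}=p(1-a_d)+(1+o(1))\sigma_d\ell+o(a_d),$$
$$\delta^1_{\lceil vN_1\rceil}=p(1-a_d)+(1+o(1))a_d+O(\sigma_d).$$
The ratio $a_d/\sigma_d$ increases with $d$. By (2), it equals $(1+o(1))\sqrt c\,\ell$ at $d=c\,d_{\rm ent}$.

If $d\ge(1+\varepsilon)d_{\rm ent}$, the second score exceeds the first. Take $u=\varepsilon/2$ and $v=1-\varepsilon/2$, and threshold at the first score. This adds at most $uN_1$ edges and keeps at least $vN_1$, so the similarity is at least $1-\varepsilon$.

If $d\le(1-\varepsilon)d_{\rm ent}$, the first score exceeds the second. Take $u=1/\varepsilon$ and $v=\varepsilon$. Every threshold then either keeps at most $\varepsilon N_1$ edges or adds at least $N_1/\varepsilon$, so the similarity is at most $\varepsilon$. ∎

**Remark V.1.** To leading order, $n\,d_{\rm ent}$ is the entropy of $G(n,p)$ in nats. The family therefore starts to resemble the graph when the retained eigenvectors have one coordinate per nat.

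### B. Rounding at one half

Following [7], define the *reconstructability coefficient* $\theta$ as the largest $j$ with $\mathcal G_{n-j}(1/2)=\mathcal G$.

**Corollary V.1.** The following hold in probability.

1. For fixed $p\in(0,1)$,
$$\theta\sim n\Big(\frac3{4\pi^2p(1-p)\log n}\Big)^{1/3}.$$
2. If (18) holds and $p\log n\to0$, then $\theta/n\to\frac12+\frac1\pi$.

*Proof.* For fixed $p$, the upper bound follows from Corollary IV.1. Conversely, suppose that $a_d\ge(1+\varepsilon)\Gamma(1-a_d)$. Then $a_d\to1$ and
$$2\sigma_d\sqrt L\le\frac{1+o(1)}{2\sqrt{1+\varepsilon}}.$$
By Theorem III.1, every score is at distance less than $1/2$ from $A_{ij}$. So rounding succeeds, and (2) gives the lower bound.

If $pL\to0$, then $\sigma_d\sqrt L\to0$. For $d\ge q^2/L^2$ all scores equal $a_dA_{ij}+o(1)$, and in smaller dimensions the graph is not reachable. The transition is therefore at $a_d=1/2$. Direct integration gives $\alpha(\sqrt2)=\frac12$ and $\rho([-\sqrt2,\sqrt2])=\frac12+\frac1\pi$. ∎

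**Remark V.2 (The linear scaling law).** The definition in [7] also rounds the diagonal, which can only decrease $\theta$. Under either convention, $\mathbb E\theta=o(n)$ for fixed $p$, so the proposed linear law cannot hold asymptotically with a positive slope. The decay is slow enough to look linear in simulations. For $p=1/2$, our leading term for $\theta/n$ is $0.39$ at $n=200$ and $0.34$ at $n=2500$. The slopes fitted in [7] for this density are $0.39$ and $0.36$.

## VI. Conclusion

We determined when a random graph belongs to its own dot product family (Theorem IV.1) and when the family contains a good approximation of it (Theorem V.1). For sparse graphs, the freedom to tune $\delta$ in the construction of [1] is decisive. Rounding at $1/2$ needs about $0.18\,n$ eigenvectors, whereas a tuned threshold needs only order $np\log n$.

The results concern the homogeneous model $G(n,p)$, and we have not optimized the exponent $C_0$. Remark IV.2 shows that $d_*$ falls from nearly $n$ to polylogarithmic size somewhere between logarithmic and polylogarithmic degree, and locating this fall remains open. A second open direction is the extension to block models and heterogeneous degrees, where one threshold must serve pairs whose scores have different means and variances.
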